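# ALMOST SURE PERFECT RETRIEVAL IN THE GROWING HOPFIELD MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Hopfield networks with $N$ neurons and $M\le N$ patterns, all cut from one infinite array of i.i.d. symmetric signs. For an arbitrary set of sizes $(N,M)$ we give necessary and sufficient conditions for perfect retrieval to fail, or to succeed, only finitely often. It follows that the known almost sure lower bounds, $N/(4\ln N)$ for one pattern and $N/(6\ln N)$ for all patterns, can be raised to $N/(2\ln N)$ and $N/(4\ln N)$ to leading order. We find the exact iterated logarithm corrections on both sides of these thresholds. For one-step retrieval from cues with independent bit errors, drawn afresh for every $N$, the old constants are sharp precisely when the mean overlap satisfies $\rho^2\le 1/2$, respectively $\rho^2\le 2/3$.

**Keywords:** Hopfield model, storage capacity, integral test, law of the iterated logarithm

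## 1. Introduction

In the Hopfield model [Ho] with independent unbiased patterns, a given pattern is expected to be a fixed point up to $M\approx N/(2\ln N)$, and all patterns up to $M\approx N/(4\ln N)$ (see [WF]). McEliece et al. [MPRV] confirmed this in the critical window, where they found a Poisson law for the number of wrong bits. Short proofs of the lower bounds are presented in [P]. Bovier [Bo], building on Loukianova [Lou], proved the converse for one pattern outside the critical window. He pointed out that his argument does not give the converse for all patterns.

In [Bo] the patterns are infinite sequences on one probability space, so one may ask what holds almost surely for all large $N$. Here the bounds recorded in [Bo] do not match. A given pattern is eventually fixed if $M\le N/((4+\gamma)\ln N)$, and eventually not fixed if $M\ge N/((2-\gamma)\ln N)$. All patterns are eventually fixed if $M\le N/((6+\gamma)\ln N)$. The constants 4 and 6 come from summing the failure probabilities over $N$, and I know of no later improvement of them. (See [Ga] for recent almost sure results on mixtures of patterns.)

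This note determines how far these statements can be improved. Networks of nearby sizes share most of their data, and we identify the scale on which they become effectively independent.

Let $\xi_j^\mu$, $j,\mu\ge1$, be i.i.d. symmetric signs. A *size* is a pair of integers $u=(N,M)$ with $N\ge2$ and $1\le M\le N$. The network of size $u$ acts by

$$(T_u\sigma)_i=\operatorname{sign}\Big(\sum_{j\le N,\,j\ne i}\ \sum_{\mu\le M}\xi_i^\mu\xi_j^\mu\sigma_j\Big),\qquad \operatorname{sign}0=0. \tag{1.1}$$

Fix $0<\rho\le1$. Let $z_j^\nu$ be i.i.d. signs of mean $\rho$, independent of the patterns, and define the cues $\sigma_j^\nu=z_j^\nu\xi_j^\nu$. (In [Bo] the cue is conditioned to have overlap exactly $\rho$.) Fix $a\in\{1,2\}$ and put

$$A_u=\big\{(T_u\sigma^\nu)_i=\xi_i^\nu\ \text{ for all } i\le N,\ \nu\le M^{a-1}\big\}. \tag{1.2}$$

Thus $a=1$ refers to one pattern and $a=2$ to all patterns, and $\rho=1$ is the fixed point problem. Let $\Psi$ be the upper tail of the standard normal law. The signal-to-noise prediction for the number of wrong bits is

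$$\lambda(u)=NM^{a-1}\Psi(x(u)),\qquad x(u)=\rho\sqrt{N/M}. \tag{1.3}$$

Two sizes belong to the same *cell* if they have the same four integers

$$k=\lceil\ln N\rceil,\qquad L=\lceil\lambda\rceil,\qquad \lfloor kL^2\ln N\rfloor,\qquad \lfloor kL^2\ln M\rfloor. \tag{1.4}$$

Our main result says that each cell counts as one independent trial.

**Theorem 1:** *Let $\Gamma$ be any deterministic set of sizes, and let $Q$ run over the cells that meet $\Gamma$.*

*(i) The probability that $A_u$ fails for infinitely many $u\in\Gamma$ is $0$ or $1$ according as*
$$\sum_Q\max_{u\in Q\cap\Gamma}\lambda(u) \tag{1.5}$$
*converges or diverges.*

*(ii) The probability that $A_u$ holds for infinitely many $u\in\Gamma$ is $0$ or $1$ according as*
$$\sum_Q\max_{u\in Q\cap\Gamma}e^{-\lambda(u)} \tag{1.6}$$
*converges or diverges.*

For monotone boundaries these series become integral tests.

**Theorem 2:** *(i) Let $M(N)\le N$ be nondecreasing. If*
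$$\sum_N\frac{\ln N}{N}\,\lambda(N,M(N)) \tag{1.7}$$
*converges, then almost surely, for all large $N$, $A_{(N,M)}$ holds for every $M\le M(N)$. If it diverges, then almost surely $A_{(N,M(N))}$ fails infinitely often.*

*(ii) Let $\ell(N)\le\ln N$ be nondecreasing and tend to infinity. Let $M_\ell(N)$ be the least $M$ with $\lambda(N,M)\ge\ell(N)$, and put*
$$I_p=\sum_N\frac{\ln N}{N}\,\ell(N)^pe^{-\ell(N)}. \tag{1.8}$$
*Then $A_{(N,M_\ell(N))}$ holds infinitely often with probability $0$ or $1$ according as $I_2$ is finite or infinite. The same is true for the events $\bigcup_{M_\ell(N)\le M\le N}A_{(N,M)}$, with $I_3$ in place of $I_2$.*

Retrieval is not monotone in $M$, so a realization of the patterns has two capacities. Let $M_N^-$ be the largest $M\le N$ such that $A_{(N,M')}$ holds for all $M'\le M$. Let $M_N^+$ be the largest $M\le N$ such that $A_{(N,M)}$ holds. We write $\ln_2=\ln\ln$ and $\ln_3=\ln\ln\ln$.

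**Corollary:** *Let $\rho=1$. Almost surely,*
$$\limsup_{N\to\infty}\frac{N/M_N^--2a\ln N-(5-2a)\ln_2N}{\ln_3N}=2, \tag{1.9}$$
$$\liminf_{N\to\infty}\Big(\frac N{M_N^+}-2a\ln N+(2a-1)\ln_2N+2\ln_3N\Big)=\begin{cases}-\ln(16\pi),&a=1,\\ -\ln(512\pi),&a=2.\end{cases} \tag{1.10}$$

**Remark:** In particular $M_N^\pm\sim N/(2a\ln N)$ almost surely. So 4 and 6 become 2 and 4, and for $M\le N$ the converse left open in [Bo] holds almost surely. More precisely, with
$$M(N)=\Big\lfloor\frac{N}{4\ln N+\ln_2N+\theta\ln_3N}\Big\rfloor$$
all patterns are almost surely fixed points for all large $N$ if and only if $\theta>2$.

So far the cues grow with the network. If they are redrawn for every $N$, part of the noise is renewed at each step, and the leading constant changes. Put

$$\kappa=\begin{cases}2(a+1),&\rho^2\le a/(a+1),\\ 2\big(\rho\sqrt a+\sqrt{1-\rho^2}\big)^2,&\rho^2> a/(a+1).\end{cases} \tag{1.11}$$

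**Theorem 3:** *Let $0<\rho<1$ and $0<\gamma<\kappa$. Keep the array $\xi$, but use an independent copy of $z$ for each $N$.*

*(i) If $M(N)\le\frac{\rho^2N}{(\kappa+\gamma)\ln N}$ for large $N$, then almost surely $A_{(N,M(N))}$ holds for all large $N$.*

*(ii) If $\frac{\rho^2N}{(\kappa-\gamma)\ln N}\le M(N)\le N$ for large $N$, then almost surely $A_{(N,M(N))}$ fails infinitely often.*

Thus the constants 4 and 6 are the true ones for weak fresh cues. Beyond $\rho^2=a/(a+1)$ they decrease continuously to 2 and 4.

The use of inclusion–exclusion at a single size goes back to [MPRV]. The blocking argument is that of the classical integral tests for sums [Er] and maxima [RS]. Tests that count cells meeting an arbitrary set appear, for random walks, in [We, KLM]. The transition in (1.11) has the same origin as that of the generalized random energy model [De]. The main work here is a coupling of the local fields, at all sizes in a wide range, with independent Brownian sheets, together with the estimates that give the cell size (1.4).

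## 2. Proofs of the theorems

Positive constants $c,C$ may depend on $\rho$ and on other fixed parameters. Estimates are meant for large $N$, which excludes only finitely many sizes. We write $\varphi$ for the normal density and
$$d(u,u')=|\ln(N/N')|+|\ln(M/M')|.$$
Squares are taken in the coordinates $(\ln N,\ln M)$, and the integer $L$ in (1.4) is called the level of the cell.

For a pair $\alpha=(i,\nu)$ put

$$X_\alpha(u)=\sum_{j\le N,\,j\ne i}z_j^\nu+Z_\alpha(u),\qquad Z_\alpha(u)=\sum_{j\le N,\,j\ne i}\ \sum_{\mu\le M,\,\mu\ne\nu}\xi_i^\nu\xi_i^\mu\xi_j^\mu\sigma_j^\nu. \tag{2.1}$$

Then $A_u$ says that $X_\alpha(u)>0$ for all $\alpha$ in $\mathcal D_u=\{(i,\nu):i\le N,\ \nu\le M^{a-1}\}$. For fixed $\alpha$ the summands of $Z_\alpha$ are i.i.d. symmetric signs. If $S(n,m)$ are the rectangular partial sums of independent symmetric variables, Lévy's inequality [LT], applied once in $\ell^\infty$ and once in $\mathbb R$, gives

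$$\mathbb P\Big[\max_{n\le N,\,m\le M}|S(n,m)|\ge t\Big]\le4\,\mathbb P\big[|S(N,M)|\ge t\big]. \tag{2.2}$$

We need some elementary facts on $\lambda$. It increases in $M$. If $|\ln\lambda|\le C\ln_2N$, then $\Psi(x)\sim\varphi(x)/x$ gives

$$x^2=2a\ln N-(2a-1)\ln(2a\ln N)-\ln(2\pi)+4(a-1)\ln\rho-2\ln\lambda+o(1). \tag{2.3}$$

In this range $M\asymp N/k$, and the derivatives

$$\frac{\partial\ln\lambda}{\partial\ln M}=a-1+\frac{x\varphi(x)}{2\Psi(x)},\qquad-\frac{\partial\ln\lambda}{\partial\ln N}=\frac{x\varphi(x)}{2\Psi(x)}-1 \tag{2.4}$$

both equal $(a+o(1))k$. For arbitrary $u$, by distinguishing $x^2\le8k$ from $x^2>8k$, we get

$$\lambda(u')\le C\lambda(u)+Ce^{-k}\qquad\text{if }d(u,u')\le3/k. \tag{2.5}$$

Finally,

$$\text{there are at most }Ck^3L^4\text{ cells with given }k\text{ and }L. \tag{2.6}$$

**Proof of Theorem 1:** The sequences $(\xi_j^\mu,z_j^\mu)_{\mu\ge1}$, $j\ge1$, are i.i.d. Let $\mathcal F_n$ be the $\sigma$-field generated by the first $n$ of them. Permuting these $n$ sequences does not change $A_u$ if $N\ge n$. By the Hewitt–Savage law, both probabilities in the theorem are therefore $0$ or $1$.

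We begin with the coupling. A Brownian sheet is a centred Gaussian field $W$ with covariance $(N\wedge N')(M\wedge M')$. The field $G(u)=W(u)/\sqrt{NM}$ has covariance $e^{-d(u,u')/2}$. Let $\mathcal R_n$ be the set of sizes with $n\le N\le n^4$ and $M\ge\sqrt n$, and put $\epsilon=n^{-1/200}$.

**Lemma 2.1:** *Let $0\le n_0\le n^{1/4}$ and $r\le\sqrt{\ln n}$. Let $\alpha_l=(i_l,\nu_l)$, $l\le r$, be distinct pairs with $i_l>n_0$. Conditionally on $\mathcal F_{n_0}$, one can construct independent Brownian sheets $W_1,\dots,W_r$ such that, with probability at least $1-e^{-1/\epsilon}$,*
$$|X_{\alpha_l}(u)-\rho N+W_l(u)|\le\epsilon\sqrt{NM}\qquad\text{for all }l\le r,\ u\in\mathcal R_n. \tag{2.7}$$

**Proof:** Put $b=1/100$. A sum of $m$ independent centred variables bounded by 2, or a centred Gaussian of variance $m$, has modulus at most $n^b\sqrt m$ outside an event of probability $2\exp(-n^{2b}/8)$. We use this polynomially many times and discard the exceptional events.

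Let $I=\{i_l\}$ and $P=\{\nu_l\}$. Call $(j,\mu)$ *free* if $j>n_0$, $j\notin I$ and $\mu\notin P$. In $Z_{\alpha_l}$, each $j\in I$ or $j\le n_0$ contributes a sum over $\mu$ of modulus at most $n^b\sqrt M$. Here we use that the $\xi_{i_l}^\mu$ are independent of $\mathcal F_{n_0}$. Each $\mu\in P$ contributes a sum over the remaining $j$ of modulus at most $n^b\sqrt N$. The first sum in (2.1) is $\rho N+O(n_0+n^b\sqrt N)$. Hence, up to an error $Crn^{b-1/4}\sqrt{NM}$, the variable $X_{\alpha_l}(u)-\rho N$ equals

$$Z'_l(u)=\xi_{i_l}^{\nu_l}\sum_{j\le N,\ \mu\le M,\ (j,\mu)\text{ free}}\xi_{i_l}^\mu\sigma_j^{\nu_l}\xi_j^\mu.$$

Divide both axes at the points $g_0=0$, $g_1=\lceil\sqrt n\rceil$, $g_{m+1}=\lceil g_m(1+n^{-4b})\rceil$, until $n^4$ is passed. This gives $n^{4b+o(1)}$ intervals, each of length at least $n^{0.46}$. Rounding $u\in\mathcal R_n$ down to a grid point removes an area of at most $2n^{-4b}NM$. It therefore changes $Z'_l$, and likewise a Brownian sheet, by at most $2n^{-b}\sqrt{NM}$. It remains to treat grid points.

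The *type* of a free pair $(j,\mu)$ is
$$\tau=\big((\xi_i^\mu)_{i\in I},(\sigma_j^\nu)_{\nu\in P}\big)\in\mathcal T=\{\pm1\}^I\times\{\pm1\}^P.$$
Note that $|\mathcal T|\le4^r=n^{o(1)}$. The first components are i.i.d. uniform as $\mu$ varies, and the second as $j$ varies. In a grid interval of length $h$, each value occurs with its expected frequency up to $O(n^b\sqrt h+n_0+r)$ occurrences. So a grid rectangle $R$ of area $|R|$ contains
$$m_{R,\tau}=\frac{|R|}{|\mathcal T|}\big(1+O(n^{-1/5})\big)$$
free pairs of type $\tau$.

Now condition on everything except the $\xi_j^\mu$ with $(j,\mu)$ free. The sums $S_{R,\tau}$ of these variables over the pairs of type $\tau$ in $R$ are independent. Tusnády's lemma (see [BM]) states that a sum $S$ of $m$ independent symmetric signs can be coupled with a standard normal $\zeta$ so that $|S-\sqrt m\,\zeta|\le C(1+\zeta^2)$. We obtain independent standard normals $\zeta_{R,\tau}$ with

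$$\big|S_{R,\tau}-\sqrt{|R|/|\mathcal T|}\,\zeta_{R,\tau}\big|\le Cn^{b-1/5}\sqrt{|R|}. \tag{2.8}$$

The coefficient $\xi_{i_l}^\mu\sigma_j^{\nu_l}$ is a character $\chi_l(\tau)$ of the group $\mathcal T$, and distinct pairs give distinct characters. By orthogonality, the variables
$$W_l(R)=-\xi_{i_l}^{\nu_l}\sqrt{|R|/|\mathcal T|}\sum_\tau\chi_l(\tau)\zeta_{R,\tau}$$
are independent centred Gaussians of variance $|R|$. We extend them to independent Brownian sheets with these increments. At a grid point we add at most $n^{8b+o(1)}$ errors (2.8), in total at most $n^{-1/10}\sqrt{NM}$. Collecting the errors gives (2.7). ♢

Next we pass from a few pairs to all pairs. Let $\mathcal D$ be a set of at most $n^9$ pairs $(i,\nu)$ with $i>n_0$. For $\alpha\in\mathcal D$ let $U_\alpha\subset\mathcal R_n$. Let $E_\alpha$ be either the event that $X_\alpha(u)\le0$ for all $u\in U_\alpha$, or the event that this holds for some $u\in U_\alpha$. Let $q_\alpha(t)$ be the probability of the event obtained on replacing "$X_\alpha(u)\le0$" by "$G(u)\ge x(u)+t$".

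**Lemma 2.2:** *Suppose that $\Lambda=\sum_\alpha q_\alpha(-\epsilon)\le C\ln_2n$ and $\Delta=\sum_\alpha(q_\alpha(-\epsilon)-q_\alpha(\epsilon))\le\sqrt\epsilon$. Then*
$$\mathbb P[\text{no }E_\alpha\text{ occurs}\mid\mathcal F_{n_0}]=\prod_\alpha(1-q_\alpha(0))+O\big((\ln n)^{-20}\big). \tag{2.9}$$

**Proof:** Let $r=\lfloor\sqrt{\ln n}\rfloor$. Let $s_m$ be the sum of the conditional probabilities of all $m$-fold intersections of the $E_\alpha$. Let $e_m(t)$ be the $m$-th elementary symmetric function of the $q_\alpha(t)$. For $1\le m\le r$, Lemma 2.1 places $s_m$ between $e_m(\epsilon)$ and $e_m(-\epsilon)$, up to an error $n^{9m}e^{-1/\epsilon}$. Moreover
$$e_m(-\epsilon)-e_m(\epsilon)\le\Delta\Lambda^{m-1}/(m-1)!.$$
Apply the Bonferroni inequalities of order $r$ to the $E_\alpha$, and to independent events of probabilities $q_\alpha(0)$. The error in (2.9) is then at most
$$\Delta e^\Lambda+2\Lambda^r/r!+rn^{9r}e^{-1/\epsilon},$$
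which decays faster than any power of $\ln n$. ♢

The next lemma shows that a whole cell costs no more than one size, up to a constant.

**Lemma 2.3:** *(a) If $Q$ is a cell of level 1 and $u\in Q$, then $\mathbb P[\bigcup_{v\in Q}A_v^c]\le C\lambda(u)+Ce^{-k}$.*

*(b) Let $L$ be an integer with $1\le L\le7\ln k$. Let $U$ be a set of sizes with $\lceil\ln N\rceil=k$ and $\lambda>L-1$, contained in a square of side $\delta=1/(kL^2)$. Then $\mathbb P[\bigcup_{u\in U}A_u]\le Ce^{-L}$.*

**Proof:** (a) At most $CNM^{a-1}$ pairs $\alpha$ are involved. Outside an event of probability $e^{-N^c}$, the first sum in (2.1) is at least $\rho N(1-C/k)$ for all of them, throughout $Q$. By (2.2), a given $\alpha$ then causes a failure with probability at most
$$4\,\mathbb P\big[|S_m|\ge\sqrt m\,x(1-C/k)\big],$$
where $x=x(u)$ and $S_m$ is a sum of $m\le NM(1+C/k)$ signs. (If $m=0$ there is no failure.) If $x^2>8k$, this is at most $Ce^{-4k}$ by Hoeffding's inequality. Otherwise $m\ge cN^2/k$, and the de Moivre–Laplace tail estimate gives the bound $C\Psi(x(1-C/k))\le C\Psi(x)$. Summing over $\alpha$ proves (a).

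(b) We may assume $L\ge2$. Then $\lambda>1$ on $U$, so $\rho^2\le x^2\le4k$. Let $u_-=(N_-,M_-)$ be the coordinatewise minimum of $U$. We have $U\subset\mathcal R_n$ with $n=N_-$.

Fix $u_0\in U$ and put $x_0=x(u_0)$, $p=\Psi(x_0)$. Since $|\mathcal D_{u_-}|\,p\ge(L-1)e^{-2\delta}\ge L-2$, we can choose $\mathcal D\subset\mathcal D_{u_-}$ with $L-2\le|\mathcal D|\,p\le L-1$. For $\alpha\in\mathcal D$ let
$$E_\alpha=\{X_\alpha(u)\le0\text{ for all }u\in U\}.$$
If some $A_u$ with $u\in U$ holds, then no $E_\alpha$ occurs.

To estimate $q_\alpha$, write $W(u)=W(u_-)+V(u)$, where $V$ is independent of $W(u_-)$. Then $q_\alpha(t)=\mathbb E\,\Psi(\theta(t))$ with
$$\theta(t)=\max_{u\in U}\frac{(x(u)+t)\sqrt{NM}-V(u)}{\sqrt{N_-M_-}}.$$
The field $V$ is a sum of three sheets on rectangles of area at most $C\delta N_-M_-$. By (2.2), the variable $V^*=\max_U|V|/\sqrt{\delta N_-M_-}$ satisfies $\mathbb P[V^*>y]\le Ce^{-cy^2}$.

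The function $\theta$ is 2-Lipschitz. Since $x_0\sqrt\delta\le2/L$, we have for $|t|\le\epsilon$
$$x_0|\theta(t)-x_0|\le\eta:=C(1+V^*)/L.$$
For $|y-x_0|\le\eta/x_0$ we have $\varphi(y)\le e^\eta\varphi(x_0)\le Ce^\eta x_0p$. Hence
$$|q_\alpha(t)-p|\le Cp\,\mathbb E[\eta e^\eta]\le Cp/L,\qquad q_\alpha(-\epsilon)-q_\alpha(\epsilon)\le C\epsilon x_0p.$$
So Lemma 2.2 applies with $n_0=0$, and $\sum_\alpha q_\alpha(0)\ge L-C$. The probability in (b) is thus at most $Ce^{-L}+Ck^{-20}\le Ce^{-L}$. ♢

Call a size *critical* if $k^{-5}\le\lambda\le7\ln k$. Primed quantities below refer to $u'$.

**Lemma 2.4:** *If $u$ is critical, then $\mathbb P[A_u]=e^{-\lambda}+O(k^{-20})$. If $u\ne u'$ are critical, $N\le N'$ and $d=d(u,u')$, then*
$$\operatorname{Cov}(1_{A_u},1_{A_{u'}})\le1_{\{d\le1\}}\,e^{-\lambda-\lambda'}(e^\omega-1)+C(k')^{-20},\qquad\omega=\max(\lambda,\lambda')\,e^{-\sqrt{kd}/3}. \tag{2.10}$$

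**Proof:** At a critical size $\Psi(x)\le7\ln k/N$ and $\Psi(x-\epsilon)-\Psi(x+\epsilon)\le C\epsilon\sqrt k\,\Psi(x)$. So the hypotheses of Lemma 2.2 hold in each of the following applications, and the product in (2.9) may be replaced by $\exp(-\sum_\alpha q_\alpha(0))$. Taking $n=N$, $n_0=0$ and $U_\alpha=\{u\}$ gives the first assertion.

Suppose $N'>N^4$. Take $n=N'$ and $n_0=N$, and keep only the pairs of $\mathcal D_{u'}$ with $i>N$. This gives
$$\mathbb P[A_{u'}\mid\mathcal F_N]\le e^{-\lambda'(1-N/N')}+C(k')^{-20}\le\mathbb P[A_{u'}]+C(k')^{-20}.$$
Since $A_u\in\mathcal F_N$, (2.10) follows.

Suppose $N'\le N^4$, so that $k'\le4k$. Take $n=N$, $n_0=0$ and $\mathcal D=\mathcal D_u\cup\mathcal D_{u'}$. Let $E_\alpha$ be the event that $X_\alpha(v)\le0$ for some $v\in\{u,u'\}$ with $\alpha\in\mathcal D_v$. Then
$$\mathbb P[A_u\cap A_{u'}]=e^{-\lambda-\lambda'+\omega_0}+O(k^{-20}),\qquad\omega_0=|\mathcal D_u\cap\mathcal D_{u'}|\;\mathbb P[G(u)\ge x,\ G(u')\ge x'].$$
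Let $y=\min(x,x')$, so that $y^2\ge k$ by (2.3). The correlation of $G(u)$ and $G(u')$ is $e^{-d/2}$. The last probability is therefore at most
$$2\,\mathbb P[G(u')\ge G(u)\ge y]=2\int_y^\infty\varphi(g)\,\Psi\big(g\sqrt{\tanh(d/4)}\big)\,dg\le2\Psi(y)\,\Psi\big(\sqrt{k\min(d,1)/5}\big).$$
Also $|\mathcal D_u\cap\mathcal D_{u'}|\,\Psi(y)\le\max(\lambda,\lambda')$. If $d>1$, this makes $\omega_0$ exponentially small in $k$. If $d\le1$, it gives $\omega_0\le\omega$, because $2\Psi(t)\le e^{-t\sqrt{2/\pi}}$ by log-concavity of $\Psi$. ♢

We can now prove the theorem.

*Convergence.* If (1.5) converges, all but finitely many cells meeting $\Gamma$ have level 1. Lemma 2.3(a), (2.6) and the Borel–Cantelli lemma show that there are only finitely many failures.

Suppose (1.6) converges, and put $L_0=\lceil6\ln k\rceil$. By Lemma 2.3(b), the probabilities of a success in the cells that meet $\Gamma$ and have level below $L_0$ are summable. For given $k$, the sizes of level at least $L_0$ are covered by $Ck^3L_0^4$ squares of side $1/(kL_0^2)$. By the same lemma, a success at one of these sizes has probability at most $Ck^3L_0^4e^{-L_0}$. This is summable in $k$.

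*Divergence.* In each cell meeting $\Gamma$, choose a size that attains the maximum in the series. We use two counting facts. First, by (2.6), the error terms in (2.10) have a finite sum over all pairs of chosen critical sizes. Second, for any $u$ and $0\le s\le k$,

$$\text{at most }C(1+sL'^2)^2\text{ chosen sizes }u'\text{ of level }L'\text{ satisfy }k\,d(u,u')\le s. \tag{2.11}$$

Let (1.5) diverge. Suppose first that $\lambda>1$ at infinitely many sizes in $\Gamma$. At these sizes $\mathbb P[A_u^c]\ge c$. This follows from Lemma 2.3(b) when $\lambda$ exceeds a large constant, and from Lemma 2.4 otherwise. Infinitely many failures then have positive probability, and hence probability one.

Otherwise we may assume that all chosen sizes have level 1. Discard those with $\lambda<k^{-5}$; by (2.6) the series still diverges. Let $S$ count the failures among the first $m$ remaining sizes. By Lemma 2.4, $\mathbb ES\asymp\sum\lambda\to\infty$. Charge each pair in (2.10) to the member with the larger $\lambda$. Then (2.11) gives $\operatorname{Var}S\le C\,\mathbb ES+C$, and Chebyshev's inequality proves (i).

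Let (1.6) diverge. If $\lambda\le1$ at infinitely many sizes in $\Gamma$, then $\mathbb P[A_u]\ge c$ there, by Lemmas 2.3(a) and 2.4, and we conclude as before. Otherwise, by (2.6), we may keep only chosen sizes with $1<\lambda\le7\ln k$.

Consider two of them with $\lambda\le\lambda'$ and $d\le1$, and put $s=kd$. Up to the summable errors, Lemma 2.4 bounds $\mathbb P[A_u\cap A_{u'}]$ by each of

$$\exp\big(-\lambda-\lambda'(1-e^{-c\sqrt s})\big)\qquad\text{and}\qquad e^{-\lambda'}. \tag{2.12}$$

If $s\ge L'$, the first is at most $Ce^{-\lambda-\lambda'}$. If $s<L'$, put $h=sL'^2\le L'^3$. Then
$$\lambda'(1-e^{-c\sqrt s})\ge c\min(\sqrt h,L')\ge ch^{1/3}-C.$$
So the geometric mean of the two bounds (2.12) is at most
$$Ce^{-\lambda}\exp\big(-(L'-L)/2-ch^{1/3}\big).$$
By (2.11), the sum of this over $u'$ is at most $Ce^{-\lambda}$.

The number $S$ of successes among the first $m$ sizes therefore satisfies $\mathbb ES\to\infty$ and $\mathbb ES^2\le C(\mathbb ES)^2+C\,\mathbb ES+C$. By the Kochen–Stone lemma [KS], infinitely many successes have probability at least $\limsup(\mathbb ES)^2/\mathbb ES^2>0$. The zero–one law completes the proof. ♢

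**Proof of Theorem 2:** A *block* is a maximal interval of values of $N$ on which $k$ and $\lfloor k\ln N\rfloor$ are constant. There are $k$ blocks for each $k$, every cell lies over a single block, and $\sum_{N\in B}(\ln N)/N\asymp1$ for each block $B$.

(i) Let $\lambda_B=\max_{N\in B}\lambda(N,M(N))$. By (2.5) and the monotonicity of $M(N)$, we have $\lambda_B\le C\lambda(N',M(N'))+Ce^{-k}$ for every $N'$ in the next block. Hence (1.7) converges if and only if $\sum_B\lambda_B$ does. If this sum diverges, so does (1.5) for the graph of $M(N)$.

If it converges, take $\Gamma=\{(N,M):M\le M(N)\}$, and let $M_B=\max_{N\in B}M(N)$. For $N\in B$, (2.5) gives $\lambda(N,M_B)\le C\lambda_B+Ce^{-k}\le1$. In particular $x^2\ge k$ for all $M\le M_B$. The first derivative in (2.4) is at least $x^2/2$, so
$$\lambda(N,M)\le C(\lambda_B+e^{-k})(M/M_B)^{k/2}.$$
The cells over $B$ that meet $\Gamma$ have level 1 and are indexed by $\lfloor k\ln M\rfloor$. Their contribution to (1.5) is bounded by a geometric series with sum $C(\lambda_B+e^{-k})$. Thus (1.5) converges.

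(ii) Let $\ell_B^-$ and $\ell_B^+$ be the least and largest values of $\ell$ on $B$, and put $f_p(t)=t^pe^{-t}$. By monotonicity, $I_p$, $\sum_Bf_p(\ell_B^-)$ and $\sum_Bf_p(\ell_B^+)$ converge or diverge together. By (2.6), cells of level above $k+3$ contribute a finite amount to (1.6), and we ignore them.

Let $2\le L\le k+3$. By (2.4), the sizes of level $L$ over $B$ form a band of slope $1+o(1)$ and height $\asymp1/(kL)$ in the coordinates $(\ln N,\ln M)$. Integer points are spaced much more finely than $1/(kL^2)$. So the band consists of $L^2$ columns with $\asymp L$ cells in each.

Take $\Gamma=\{M_\ell(N)\le M\le N\}$. Over $B$ it contains the whole band of level $\lceil\ell_B^+\rceil+1$, and it meets no band of level below $\ell_B^-$. The contribution of $B$ to (1.6) is thus between $cf_3(\ell_B^+)$ and $Cf_3(\ell_B^-)$. This gives the test $I_3$.

Now let $\Gamma$ be the graph of $M_\ell$. By (2.4), $M_\ell$ is eventually nondecreasing and $\lambda(N,M_\ell(N))=\ell(N)+o(1)$. Each band lies in a square of side $C/k$, so a monotone graph meets at most $CL^2$ of its cells. The contribution of $B$ is therefore at most $Cf_2(\ell_B^-)$.

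Conversely, the cells met by the graph project onto all of $B$, so the sum of $L^{-2}$ over them is at least $c$. Their levels lie between $\ell_B^-$ and $\ell_B^++2$. The contribution of $B$ is therefore at least $cf_2(\ell_B^+)$. This gives the test $I_2$. ♢

**Proof of the Corollary:** Take $M(N)=\lfloor N/(2a\ln N+(5-2a)\ln_2N+\theta\ln_3N)\rfloor$. Then $\lambda\asymp(\ln N)^{-2}(\ln_2N)^{-\theta/2}$, so (1.7) converges exactly when $\theta>2$. This proves (1.9).

For $\ell=\theta\ln_2N$, the series $I_3$ converges exactly when $\theta>2$. Evaluating $N/M_\ell(N)$ by (2.3) and letting $\theta\to2$ proves (1.10). ♢

**Proof of Theorem 3:** The constant (1.11) is characterized by

$$\sqrt{\kappa/2}=\max\big\{\rho y+\sqrt{1-\rho^2}\,w:\ 0\le y\le\sqrt a,\ \ y^2+w^2\le a+1\big\}, \tag{2.13}$$

and the maximizer has $y>0$ and $w\ge1$.

If $M\le\rho^2N/(8\ln N)$, Hoeffding's inequality bounds the failure probability by $N^{-2+o(1)}$. We may therefore restrict attention to those $N$ for which $M=M(N)$ is larger.

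Put $H=\sqrt{2NM\ln N}$. Let $J_{ij}=\sum_{\mu\le M}\xi_i^\mu\xi_j^\mu$ for $j\ne i$, and $J_{ii}=0$. Write $Z_\alpha^\circ$ for $Z_\alpha$ with $\sigma^\nu$ replaced by $\xi^\nu$. For $\alpha=(i,\nu)\in\mathcal D_u$,

$$\frac{X_\alpha}H=\frac{\rho(N-1)}H-\rho Y_\alpha-\sqrt{1-\rho^2}\,V_\alpha, \tag{2.14}$$
$$Y_\alpha=-\frac{Z_\alpha^\circ}H,\qquad V_\alpha=-\frac{\xi_i^\nu}{H\sqrt{1-\rho^2}}\sum_{j\le N}J_{ij}\xi_j^\nu(z_j^\nu-\rho).$$

The variables $Y_\alpha$ depend only on the patterns.

Let $\Omega_N$ be the event that, for all $i,i',j\le N$,
$$|J_{ij}|\le N^{0.6},\qquad\Big|\sum_{l\le N}J_{il}J_{i'l}-NM\,1_{\{i=i'\}}\Big|\le N^{0.9}M.$$
Given the variables at sites $i$ and $i'$, the terms with $l\notin\{i,i'\}$ are independent and subexponential on the scale $M$. Their mean is $M$ if $i=i'$, and $J_{ii'}$ otherwise. So Hoeffding's and Bernstein's inequalities give $\mathbb P[\Omega_N^c]\le e^{-N^c}$.

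We use Kolmogorov's exponential bounds (see [LT, Chapter 8]): if $t\to\infty$, a sum of independent centred variables with total variance 1 and summands uniformly $o(1/t)$ exceeds $t$ with probability $e^{-(1+o(1))t^2/2}$. Apply this, given $\xi$, to $V_\alpha$ and to $V_\alpha+V_{\alpha'}$. For fixed $w>0$ and $\alpha\ne\alpha'$ we get, uniformly on $\Omega_N$,

$$\mathbb P[V_\alpha\ge w\mid\xi]=N^{-w^2+o(1)},\qquad\mathbb P[V_\alpha\ge w,\ V_{\alpha'}\ge w\mid\xi]\le N^{-2w^2+o(1)}. \tag{2.15}$$

(i) Fix a small $\eta>0$. Cover the sizes by squares of a small fixed side; $O(k)$ squares suffice for each $k$. By (2.2) and Hoeffding's inequality, the probability that $\max_{\alpha\in\mathcal D_u}Y_\alpha>\sqrt a+\eta$ somewhere in a given square is at most $Ce^{-ck}$. So almost surely $\max_\alpha Y_\alpha\le\sqrt a+\eta$ for all large $N$.

Suppose that this bound holds and that $X_\alpha\le0$. Let $y$ be the largest point of $\eta\mathbb Z\cap[0,\sqrt a]$ not exceeding $\max(Y_\alpha,0)$, so that $Y_\alpha\le y+2\eta$. We have $\rho N/H\ge\sqrt{(\kappa+\gamma)/2}$. If $\eta$ is small enough, (2.13) and (2.14) force
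$$V_\alpha\ge\sqrt{a+1-y^2+\eta}.$$
Also $\mathbb P[\max(Y_\alpha,0)\ge y]\le N^{-y^2}$. By (2.15), the probability that these two inequalities and $\Omega_N$ hold together is at most $N^{-a-1-\eta+o(1)}$. There are at most $N^a$ pairs $\alpha$ and boundedly many values of $y$. The resulting bound is summable in $N$, which proves (i).

(ii) By perturbing the maximizer in (2.13), choose $0<y<\sqrt a$, $w>1$ and $0<\eta<1/2$ with
$$y^2+w^2+\eta<a+1,\qquad\rho y+\sqrt{1-\rho^2}\,w>\sqrt{(\kappa-\gamma)/2}.$$
Apply Lemma 2.1 with $\rho=1$ and $r\le2$. It shows that the number of $\alpha\in\mathcal D_u$ with $Y_\alpha\ge y$ has mean $N^{a-y^2+o(1)}$, and that its variance is negligible compared with the square of its mean. So there is an event $\Omega'_N\subset\Omega_N$, depending only on $\xi$ and with probability tending to one, on which there are at least $\lceil N^{w^2-1+\eta}\rceil$ such pairs.

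Select exactly that many. By (2.14), retrieval fails if $V_\alpha\ge w$ for one of them. By (2.15) and the Bonferroni inequality, on $\Omega_N'$,
$$\mathbb P[A_{(N,M(N))}^c\mid\xi]\ge N^{-1+\eta+o(1)}-N^{-2+2\eta+o(1)}\ge1/N.$$
With probability tending to one as $m\to\infty$, $\Omega_N'$ holds for at least half of the $N\in[2^m,2^{m+1})$. This happens for infinitely many $m$ almost surely, so the conditional failure probabilities have an infinite sum. Given $\xi$, the failures at different $N$ are independent, and the second Borel–Cantelli lemma proves (ii). ♢
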